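# HOW ABRUPTLY DOES THE EXPERIMENTATION TRAP CLOSE?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Keller–Rady model, a monopolist learns about a demand curve that switches between two states. When noise or impatience reaches a critical level, he abandons extreme quantities and his beliefs become trapped on one side of a confounding belief. We ask how much his long-run behaviour changes at that point. Suppose that both switching intensities are positive, the invariant belief differs from the confounding belief, and the myopic quantities are interior. Then the long-run average of every smooth function of beliefs and quantities is infinitely differentiable in the discount rate, the switching intensity and the noise level, even across the boundary between the regimes. This boundary consists exactly of the parameters at which the adjusted value function has a kink. At a distance $\varepsilon$ from it on the extreme side, the fraction of time spent outside the trap is asymptotic to $K\varepsilon^{\nu}e^{-C/\varepsilon}$.

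Keywords: Bayesian Learning, Monopoly Experimentation, Learning Traps, Normal Forms

JEL classification: D83, C61, D42

## Introduction

This paper is about the point at which a rational experimenter gives up. The setting is that of Keller and Rady (1997, 1999). A monopolist faces one of two linear demand curves, the true curve changes at random times, and he learns about it from noisy prices. The curves cross at a *confounding quantity*, whose price reveals nothing, and there is a *confounding belief* at which this quantity maximises current profit.

Keller and Rady find two regimes. Under *extreme* experimentation, the monopolist chooses the largest and smallest feasible quantities near the confounding belief, and his beliefs range over the whole unit interval. Under *moderate* experimentation, he chooses the confounding quantity there, and his beliefs end up trapped on one side. The policy function changes discontinuously from one regime to the other, which they interpret as a drastic cut in the acquisition of information.

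We ask how large this cut is. Suppose that an observer records the monopolist's average profit, his average spending on information, or the average error in his beliefs. By how much do these numbers jump at the critical parameters? If they do not jump, do they at least change slope? And what does the monopolist do at the critical parameters themselves?

Our main result is that there is no jump in any of these averages, nor in any of their derivatives. We assume that demand switches in both directions, that the invariant belief differs from the confounding one, and that the myopic quantities lie strictly inside the feasible interval. Then the long-run average of every smooth function of belief and quantity is a $C^\infty$ function of the discount rate, the switching intensity and the noise level. In the language of phase transitions, the change of regime is of infinite order.

Under the same assumptions, we describe the transition exactly. Keller and Rady allow for a variant of moderate experimentation in which their adjusted value function has a kink at the confounding belief. We show that the kink occurs at every critical parameter and at no other. We also find the exact order of the time spent outside the trap just before it closes. The exponent is proportional to the cube of the jump in the critical policy, and inversely proportional to the distance from the threshold.

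The mechanism is as follows. Just inside the extreme regime, the monopolist does use extreme quantities, but only on a short interval of beliefs. Between this interval and his usual beliefs lies a stretch on which he produces almost exactly the confounding quantity. Prices say very little there, while the possibility of a switch in demand keeps pulling his belief back. His plan thus contains large experiments that he very rarely gets to perform.

Incomplete learning in a fixed environment goes back to Rothschild (1974) and McLennan (1984); see also Easley and Kiefer (1988), Aghion, Bolton, Harris and Jullien (1991), and Loertscher and McLennan (2012). For changing environments, Kiefer (1989) computes both continuous and discontinuous policies, and Rustichini and Wolinsky (1995) find a cessation of learning in a bandit model. Recently, Jia (2026) has determined the order of the gain from learning just beyond a no-learning threshold. His problem is a finite-horizon minimax problem with a fixed parameter, and the gain is a fourth power with a logarithmic correction.

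The closest work is that of Keller and Rady, from which we take the model, the Bellman equation and the existence of a threshold. We use the July 1997 version, cited as KR, and all numbered references are to it. Our main tool is a normal form theorem of Takens (1971). The exponentially flat passage of orbits past a saddle-node, which underlies our estimates, is classical in dynamical systems; see Il'yashenko and Yakovenko (1991).

Section 1 presents the model and Section 2 defines long-run averages. Section 3 analyses the Bellman equation near its singular points. The main results are in Section 4, and Section 5 concludes. The longer calculations are in the appendices.

## 1 The Model

The state $k_t\in\{0,1\}$ leaves $0$ at rate $\lambda_0>0$ and leaves $1$ at rate $\lambda_1>0$. Let $\Lambda=\lambda_0+\lambda_1$, and let $\tilde\pi=\lambda_0/\Lambda$ be the invariant belief. The monopolist chooses $q_t\in Q=[q_{\min},q_{\max}]$ and observes price increments $(\alpha_{k_t}-\beta_{k_t}q_t)\,dt+\sigma\,dZ_t$, where $Z$ is a Wiener process and the $\alpha_k,\beta_k$ are positive. He maximises expected revenue, discounted at rate $r$ and expressed per unit of time. For $r=0$ he uses the catching-up criterion.

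Let $\pi$ be the probability he assigns to state 1, and $\alpha(\pi),\beta(\pi)$ the expected intercept and slope. Expected revenue $R(\pi,q)=q[\alpha(\pi)-\beta(\pi)q]$ has its maximum $m(\pi)$ at the myopic quantity $q^m(\pi)$, whose range we call $Q^m$. We take $\Delta\alpha=\alpha_1-\alpha_0$ and $\Delta\beta=\beta_1-\beta_0$ to be positive. The confounding quantity is $\hat q=\Delta\alpha/\Delta\beta$. The following is maintained throughout.

**Assumption** *(i) $\hat q=q^m(\hat\pi)$ for some $\hat\pi\in\,]0,1[$. (ii) $Q^m$ lies in the interior of $Q$. (iii) $\tilde\pi\ne\hat\pi$.*

Parts (i) and (iii) are as in KR, Section 4, and part (ii) slightly strengthens their condition $Q^m\subseteq Q$. We fix the demand curves, $Q$ and $\tilde\pi$, and vary
$$\theta=(r,\Lambda,\sigma)\in\Theta=\{r\ge0,\ \Lambda>0,\ \sigma>0\}.$$
With $x=\pi-\hat\pi$, $y=q-\hat q$ and $\hat m=m(\hat\pi)$, we have
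$$R(\pi,q)-\hat m=-\Delta\alpha\,xy-\beta(\pi)y^2 .$$
We take $\tilde\pi>\hat\pi$. The other case is the mirror image under $(\pi,y)\mapsto(1-\pi,-y)$.

Define
$$\lambda(\pi)=\Lambda(\tilde\pi-\pi),\qquad T(\pi)=\frac{\Delta\beta^2\pi^2(1-\pi)^2}{2\sigma^2},\qquad \mu=\frac{\lambda}{T},\qquad \rho=r+\Lambda,$$
and, for $w>0$,
$$G(\pi,w)=\min_{y\neq0,\ \hat q+y\in Q}\ \frac{w+\Delta\alpha\,xy+\beta(\pi)y^2}{y^2}.\tag{1}$$
Let $u^*$ be the value function and $v^*=u^*-\lambda (u^*)'/r$ the *adjusted value function*. For $r=0$, $u^*$ is the transient pay-off, and $v^*$ is the best long-run average pay-off minus $\lambda(u^*)'$.

We use three results of KR (Sections 3.4–3.6, Theorem 4.1, Propositions 4.1, 4.2, 4.4 and F.2, and Appendices C and E).

**(F1)** $u^*$ is continuously differentiable on $[0,1]$. We have $v^*=m$ at $0$ and $1$, and $v^*>m$ on $]0,1[\,-\{\hat\pi\}$. At interior beliefs with $v^*>\hat m$,
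$$T(u^*)''/r=G(\pi,v^*-\hat m),$$
and the optimal quantity $q^*(\pi)$ is given by the minimiser in (1). For $r=0$ the division by $r$ is omitted.

**(F2)** There is a threshold $\sigma^*(r,\Lambda)\in\,]0,\infty[$ such that $v^*(\hat\pi)>\hat m$ if $\sigma<\sigma^*$, and $v^*(\hat\pi)=\hat m$ if $\sigma\ge\sigma^*$. We call $\theta$ *extreme* in the first case, *moderate* in the second, and *critical* if $\sigma=\sigma^*$.

**(F3)** If $\theta$ is extreme, $|q^*-\hat q|$ is bounded away from zero. If $\theta$ is moderate, then $v^*$ is convex, $q^*$ takes values in $Q^m$, $v^*-\hat m=O(x^2)$ as $x\downarrow0$, and beliefs are eventually confined to $]\hat\pi,1[$.

## 2 Beliefs in the Long Run

Under the optimal policy, the belief is a diffusion with generator $a\,\partial^2+\lambda\,\partial$, where $a=Ty^2$ and $y=q^*(\pi)-\hat q$. On any interval where $a>0$, let $I$ be an antiderivative of $\lambda/a$. The scale density is $e^{-I}$ and the speed density is $e^I/a$.

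In the long run the belief lives on $]0,1[$ if $\theta$ is extreme, and on $]\hat\pi,1[$ if $\theta$ is moderate. At each end $\pi_0$ of this interval, $a$ is of exact order $(\pi-\pi_0)^2$ and the drift points inwards. Hence $I$ tends to $-\infty$ like $-1/|\pi-\pi_0|$, and the diffusion is positive recurrent. By the ergodic theorem, for bounded measurable $\varphi$ and any prior, almost surely
$$\lim_{t\to\infty}\frac1t\int_0^t\varphi(\pi_{t'},q_{t'})\,dt'=\langle\varphi\rangle:=\frac{M_\varphi}{M_1},\qquad M_\varphi=\int\varphi(\pi,q^*(\pi))\,\frac{e^I}{a}\,d\pi,\tag{2}$$
where the integral is over the interval just described.

For example, $\varphi=R$ gives average profit and $\varphi=m-R$ the average opportunity cost of experimentation. The choice $\varphi=(q-\hat q)^2$ measures the informativeness of prices, and $\varphi=\pi(1-\pi)$ gives the mean squared error of the belief.

We will use the following observation repeatedly.

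**Remark 2.1** Suppose that near an end point $\pi_0$, the ratio $a/(\pi-\pi_0)^2$ is a positive $C^n$ function of $\pi$ and some parameters. Then the derivatives of $I$ and $1/a$ grow at most like powers of $1/|\pi-\pi_0|$. So $e^I/a$ and its derivatives up to order $n$ vanish at $\pi_0$ faster than any power, and we may differentiate under the integral in (2).

## 3 The Bellman Equation

### 3.1 A First-Order System

Put $w=v^*-\hat m$ and $s=\rho(u^*)'/r$, with $s=\Lambda(u^*)'$ if $r=0$. By (F1),
$$w'=s-\lambda S,\qquad s'=\rho S,\qquad\text{where } S=G(\pi,w)/T.\tag{3}$$
The function $U=\rho w+\lambda s$ satisfies $U'=rs$, and it equals $\rho(u^*-\hat m)$ if $r>0$. Where $\lambda\ne0$, we may use $(w,U)$ in place of $(w,s)$.

With $z=x/w$, we have $G=\beta-w\Gamma(z)$, where $\Gamma(z)=\max_y\{-\Delta\alpha\,z/y-1/y^2\}$. Set
$$D=\frac{\Delta\alpha^2}{4},\qquad z_-=\frac{-2}{\Delta\alpha(q_{\max}-\hat q)},\qquad z_+=\frac{2}{\Delta\alpha(\hat q-q_{\min})},$$
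and call the set $\{w>0,\ z_-\le z\le z_+\}$ the *wedge*. Outside the wedge,
$$\Gamma(z)=Dz^2,\qquad y=-\frac{2w}{\Delta\alpha\,x}.\tag{4}$$
Inside it, the quantity is $q_{\max}$ or $q_{\min}$, the function $\Gamma$ is piecewise affine with one break, and $\Gamma(z)<Dz^2$ for $z_-<z<z_+$. The function $S$ is strictly increasing in $w$, with $\partial S/\partial w=1/a$ away from the break. Writing $A=\mu\beta-s$, we have
$$w'=-A+\mu w\,\Gamma(z).\tag{5}$$

**Lemma 3.1** *There is only one continuous pair $(w,s)$ on $[0,1]$ that has $w=m-\hat m$ at $0$ and $1$ and satisfies $w>0$ and (3) on $]0,1[\,-\{\hat\pi\}$.*

We call this pair *the solution* for $\theta$.

PROOF: Let $W$, $J$ and $\Delta S$ be the differences in $w$, $s$ and $S$ between two such pairs. Then $W'=J-\lambda\Delta S$, $J'=\rho\Delta S$, and $\Delta S$ has the sign of $W$.

At the left end $\pi_0$ of a component of $\{W>0\}$, we must have $J\ge0$. Otherwise $W'$ would be negative just to the right of $\pi_0$, because $\Delta S\to0$ there if $\pi_0\notin\{0,\hat\pi\}$, and $\lambda\Delta S\geq0$ there if $\pi_0\in\{0,\hat\pi\}$. Likewise, $J\le0$ at the left end of a component of $\{W<0\}$.

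Suppose that $W(\pi_1)>0$. Then $J(\pi_1)>0$. Since $J$ cannot fall while $W\ge0$, no component of $\{W<0\}$ can begin to the right of $\pi_1$. Near $1$ we have $\lambda<0$, hence $W'\ge J>0$. This is incompatible with $W\ge0$ and $W(1)=0$. By symmetry $W\equiv0$, and so $J\equiv0$. ■

### 3.2 The Ends of the Unit Interval

We use the following case of Takens's theorem (Takens 1971; for families, Il'yashenko and Yakovenko 1991). Its non-resonance conditions hold automatically when there is a single non-zero eigenvalue.

**Normal Form Theorem** *Let $X_\theta$ be a $C^\infty$ family of vector fields on $\mathbb R^3$. Suppose that $X_{\theta_0}$ has a rest point with eigenvalues $0,0$ and $-c_0\ne0$. For every finite $N$ there are local coordinates $(\psi,\zeta)\in\mathbb R^2\times\mathbb R$, jointly $C^N$ in the point and $\theta$, in which*
$$\dot\psi=Y(\psi,\theta),\qquad\dot\zeta=-c(\psi,\theta)\,\zeta .$$
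*Here $Y$ and $c$ are $C^N$, and $c=c_0$ at the given rest point.*

The surface $\zeta=0$ is invariant, contains all nearby rest points, and is tangent to the generalised null space at the given one.

Fix an integer $n\ge4$. Each argument below costs a bounded number of derivatives. We therefore take $N$ much larger than $n$, and call a function *regular* if it has as many continuous derivatives as we need. Neighbourhoods may depend on $n$. The equations make sense for slightly negative $r$, so $r=0$ needs no separate treatment.

**Lemma 3.2** *Near each end of $[0,1]$, the solution for $\theta_0\in\Theta$ belongs to a family of local solutions of (3) with $w=m-\hat m$ at that end. The family is indexed by $\theta$ and the value $\bar U$ of $U$ at the end, and is regular in $(\pi,\bar U,\theta)$ up to the end. Along the solution for $\theta_0$, as long as $w>0$ and the wedge is not met, $f=\partial U/\partial\bar U$ and $J=\partial s/\partial\bar U$ satisfy $f\ge1$ and*
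$$e^IJ=\int_0^\pi\frac{fe^I}{a}\quad\text{(left family)},\qquad e^IJ=-\int_\pi^1\frac{fe^I}{a}\quad\text{(right family)}.\tag{6}$$

PROOF: Near $\pi=1$, solutions are orbits of
$$\dot\pi=T,\qquad\dot w=Ts-\lambda G,\qquad\dot U=rTs .$$
The points $(1,m(1)-\hat m,U)$ are rest points, and the field is smooth near them by Assumption (ii). As $T$ has a double zero, only the $w$-row of the linearisation is non-zero. The non-zero eigenvalue is $-\lambda G_w>0$.

The solution tends to a rest point in forward time, so it lies in the surface $\zeta=0$. This surface is a regular graph of $w$ over $(\pi,U)$. On it, $U'=r(U-\rho w)/\lambda$ is a non-singular equation, whose solutions form the required family. At $\pi=0$, the eigenvalue is negative and time is reversed.

With $W=\partial w/\partial\bar U$, differentiation of (3) gives $W'=J-\lambda W/a$ and $J'=\rho W/a$. Since $f=\rho W+\lambda J$,
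$$f'=rJ,\qquad (e^IJ)'=fe^I/a.\tag{7}$$
At the end point, $f=1$, $J$ is finite and $e^I$ vanishes. This yields (6), and (7) then shows that $f$ cannot fall as we move away from the end point. ■

### 3.3 The Confounding Belief

For the rest of this section, $\theta_0$ is moderate. Let $B=D\mu$. Outside the wedge, solutions of (3) near $\hat\pi$ are orbits of the smooth field
$$\dot x=w,\qquad\dot w=-Aw+Bx^2,\qquad\dot U=rsw,\tag{8}$$
whose rest points form the line $x=w=0$. The solution for $\theta_0$ meets this line at a point $o$. By (F3), $w'\to0$ and $w=O(x^2)$ as $x\downarrow0$. Hence $A=\lim Bx^2/w>0$ at $o$.

**Lemma 3.3** *Near $(o,\theta_0)$ there are regular coordinates $(\xi,\eta,\zeta)$ in which (8) reads*
$$\dot\xi=b\,\xi^2,\qquad\dot\eta=0,\qquad\dot\zeta=-c\,\zeta,\tag{9}$$
*with $b$ and $c$ positive regular functions of $(\xi,\eta,\theta)$. On $\zeta=0$ we have $x=\xi$ and $w=b\xi^2$. At the rest points, $\xi=\zeta=0$, $\eta=U$, $b=B/A$, $c=A$, and*
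$$d\xi=dx+\frac{dw}{A},\qquad d\eta=dU-rs\,dx,\qquad d\zeta=\text{a positive multiple of }dw.\tag{10}$$

PROOF: At a rest point, the linearisation has null space $\{dw=0\}$ and eigenvector $(1,-A,rs)$ with eigenvalue $-A$. Apply the Normal Form Theorem. The surface $\zeta=0$ is a graph $w=h(x,U,\theta)$, and its invariance means that
$$h=\frac{Bx^2}{A+h_x+rs\,h_U}.$$
Thus $h/x^2$ is regular and equals $B/A$ at $x=0$.

On this surface, let $\xi=x$, and let $\eta$ be the value at $x=0$ of the solution of $dU/dx=r(U-\rho h)/\lambda$ through the given point. Use $(\xi,\eta)$ in place of $\psi$. This gives (9). At a rest point, $d\xi$ and $d\eta$ are known on the null space and vanish on the eigenvector, while $d\zeta$ vanishes on the null space. After choosing the sign of $\zeta$, we obtain (10). ■

### 3.4 An Index for the Regime

Fix a belief $\pi_L$ slightly below $\hat\pi$ and a small $\xi_R>0$. Let $(\xi_L,\eta_L,\zeta_L)$ be the coordinates of the left family at $\pi_L$. Let $(\eta_R,\zeta_R)$ be those of the right family where $\xi=\xi_R$.

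**Lemma 3.4** *(a) Near $\hat\pi$, the solution for $\theta_0$ has $\eta=U(\hat\pi)$. On the right it has $\zeta=0$. On the left, either $\xi<0$ and $w'(\hat\pi-)=0$, or $\xi=0$, $\zeta>0$ and there is a kink with $w'(\hat\pi-)=-A$.*

*(b) At this solution, $\partial\zeta_R/\partial\bar U\ne0$ and $\partial\eta_L/\partial\bar U\ge1$.*

PROOF: (a) The right branch tends to $o$ in backward time, which by (9) forces $\zeta=0$. The left branch tends to $o$ in forward time, which forces $\xi\le0$. If $\xi<0$, then $\zeta/\xi\to0$, so $w/x\to0$. If $\xi=0$, then $w/x\to-A$ by (10), and $\zeta>0$ because $w>0$.

(b) Suppose that $\partial\zeta_R/\partial\bar U=0$. Then the variation of the right family is a multiple of the variation in $\eta$ of the orbits on $\zeta=0$. These are regular in $(x,\eta)$ up to $x=0$, so $J$ is bounded as $\pi\downarrow\hat\pi$. But $e^I\to0$ there, whereas $e^IJ$ is bounded away from zero by (6). This is a contradiction.

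For the left family, use $e^I/a=(e^I)'/\lambda$ in (6). This shows that $J(\pi)$ is an average of the increasing function $f/\lambda$ over $[0,\pi]$, so $0<J\le f/\lambda(\hat\pi)$. Since $f'=rJ$, the functions $f$, $J$ and $W$ are bounded on $[0,\hat\pi[$. As $\eta$ is constant along orbits,
$$\partial\eta_L/\partial\bar U=\eta_wW+\eta_Uf$$
at every $\pi\in[\pi_L,\hat\pi[$. By (10), the right-hand side tends to $f(\hat\pi-)\ge1$. ■

We can therefore index the right family by $(\zeta_R,\theta)$ and write $\eta_R=H(\zeta_R,\theta)$. Similarly, we can index the left family by $(\eta_L,\theta)$ and write $\xi_L(\eta_L,\theta)$ and $\zeta_L(\eta_L,\theta)$. For $\theta$ near $\theta_0$, define the regular functions
$$\eta^\circ(\theta)=H(0,\theta),\qquad\Xi(\theta)=\xi_L(\eta^\circ(\theta),\theta).$$

We call the member of the right family with $\zeta_R=0$ the *trapped branch*. It exists on $[\hat\pi,1]$ for all $\theta$ near $\theta_0$, whether or not $\theta$ is moderate. Its policy, given by (4), is $y=-2bx/\Delta\alpha$ near $\hat\pi$. Let $M^\circ_\varphi(\theta)$ be the integral in (2) over $]\hat\pi,1[$ for this policy. For smooth $\varphi$ and any regular normalisation of $I$, it is regular by Remark 2.1.

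**Lemma 3.5** *If $\theta$ is near $\theta_0$ and $\Xi(\theta)\le0$, then $\theta$ is moderate. Its solution consists of the trapped branch and the left branch with $\eta_L=\eta^\circ$. It has a kink if and only if $\Xi(\theta)=0$.*

PROOF: By (9), both branches tend to the rest point with $U=\eta^\circ$. On the left branch, $w$ stays positive because $\dot w\ge-Aw$. By Lemma 3.1, it remains only to check that this branch avoids the wedge beyond $\pi_L$.

If $\Xi(\theta_0)<0$, choose $\pi_L$ so that $|\xi_L|$ and $|\zeta_L/\xi_L|$ are small. Both $|\xi|$ and $|\zeta/\xi|$ decrease along the orbit, so $w/|x|$ stays small.

If $\Xi(\theta_0)=0$, then $\xi\le0<\zeta$ along the orbit. By (4), the solution for $\theta_0$ has $y(\hat\pi-)=2A/\Delta\alpha$. This is less than $q_{\max}-\hat q$ by (F3) and Assumption (ii). Hence, near $o$,
$$1+Az>0\quad\text{for all } z\in[z_-,z_+].\tag{11}$$
By (10), $x-z_-w$ is then increasing in $\xi$ and decreasing in $\zeta$, so it is negative along the orbit.

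The statement about the kink follows as in Lemma 3.4(a). ■

## 4 The Transition between the Regimes

### 4.1 Critical Parameters

**Theorem 4.1** *Let $\theta\in\Theta$. The adjusted value function has a kink at $\hat\pi$ if and only if $\theta$ is critical. In that case the policy has a jump $j=q^*(\hat\pi-)-\hat q>0$, and*
$$(q^*)'(\hat\pi+)=-\mu(\hat\pi)/j.\tag{12}$$
*Moreover, $\sigma^*$ is $C^\infty$ on $\{r\ge0,\ \Lambda>0\}$, with $\partial\sigma^*/\partial r<0$.*

PROOF: At extreme parameters, $w'$ is continuous by (3). Let $\theta_0$ be moderate. If there is no kink, then $\Xi(\theta_0)<0$. All nearby parameters are then moderate by Lemma 3.5, so $\theta_0$ is not critical.

If there is a kink, then $\Xi(\theta_0)=0$. Proposition A.1 shows that $\partial\Xi/\partial\sigma<0$ and $\partial\Xi/\partial r<0$. Proposition B.1 shows that nearby parameters with $\Xi>0$ are extreme. So $\theta_0$ is critical, and the graph of $\sigma^*$ is locally the zero set of $\Xi$. Since $n$ is arbitrary, the claims about $\sigma^*$ follow from the implicit function theorem.

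Finally, (4) gives $j=2A/\Delta\alpha$ and $(q^*)'(\hat\pi+)=-2B/(A\Delta\alpha)$, which is (12). ■

At the threshold, then, the monopolist experiments by a definite amount just outside the trap, and hardly at all just inside it.

### 4.2 Long-Run Averages

**Theorem 4.2 (Smooth Transition)** *For every $C^\infty$ function $\varphi$ on $[0,1]\times Q$, the long-run average $\langle\varphi\rangle$ is a $C^\infty$ function of $(r,\Lambda,\sigma)$ on the whole of $\Theta$.*

PROOF: It suffices to show that $\langle\varphi\rangle$ is $C^n$ near each $\theta_0$. For extreme $\theta_0$, this is Proposition D.1. If $\theta_0$ is moderate and not critical, then $M_\varphi=M^\circ_\varphi$ nearby by Lemma 3.5.

Let $\theta_0$ be critical. Where $\Xi\le0$, we again have $M_\varphi=M_\varphi^\circ$. Where $\Xi>0$, Proposition C.1 shows that $M_\varphi-M^\circ_\varphi$ and its derivatives up to order $n$ are smaller than any power of $\Xi$. Hence $M_\varphi$ is $C^n$ across the hypersurface $\Xi=0$. The same holds for $M_1$, which is positive. ■

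Thus average profit, average spending on information and the accuracy of beliefs all pass smoothly through the threshold, in every direction. This is so even though the support of the long-run distribution of beliefs collapses there from $[0,1]$ to $[\hat\pi,1]$.

### 4.3 How the Trap Closes

Let $P$ be the long-run fraction of time with $\pi_t<\hat\pi$, and $P_e$ the fraction with $q_t\in\{q_{\min},q_{\max}\}$. Both are zero at moderate parameters.

Call a smooth path $\theta(\varepsilon)$ in $\Theta$ a *crossing* if $\theta(0)$ is critical and $\sigma^*(r,\Lambda)-\sigma$ has a positive derivative at $\varepsilon=0$. Lowering $\sigma$ is a crossing, and so is lowering a positive $r$ by Theorem 4.1. When $r=0$, so is lowering $\Lambda$, because the regime then depends only on $\Lambda\sigma^2$ (KR, Corollary 4.3).

**Theorem 4.3 (Time Outside the Trap)** *Along any crossing, there are positive constants $\delta$, $K$ and $K'$ such that, as $\varepsilon\downarrow0$,*
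$$v^*(\hat\pi)-\hat m\sim\delta\varepsilon,\qquad P\sim K\varepsilon^{\nu}e^{-C/\varepsilon},\qquad P_e\sim K'\varepsilon P .$$
*Here*
$$C=\frac{\Delta\alpha\,j^3}{2\mu\delta},\qquad
\nu=2+\frac{4j}{\Delta\alpha\,\mu}\left[(\mu\beta)'-\frac{\rho}{\lambda}\Big(\mu\beta-\frac{\Delta\alpha\,j}{2}\Big)\right]-\frac{j^2\mu'}{\mu^2},$$
*where $j$ is the jump in the critical policy and all functions are evaluated at $\hat\pi$ and $\theta(0)$.*

PROOF: Along a crossing, $\Xi=c_1\varepsilon+c_2\varepsilon^2+o(\varepsilon^2)$ with $c_1>0$. Proposition B.1 gives $w(\hat\pi)\sim A\Xi$, so $\delta=Ac_1$. By Propositions B.1 and C.1 and equation (B.1), $P_e/P$ is asymptotically proportional to $\Xi$, and $P$ is asymptotically proportional to
$$\Xi^{\chi-2}e^{-g/\Xi},$$
where $g$ and $\chi$ are regular functions of $\theta$. Expanding in $\varepsilon$ gives the stated form, with $C=g/c_1$ and $\nu=\chi-2$ evaluated at $\theta(0)$.

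It remains to compute $g$ and $\chi$. On the trapped branch, (C.1) and (B.1) give
$$\lambda/a=g/x^2+\chi/x+O(1).$$
By (4) and (5), we also have
$$\frac{\lambda}{a}=\frac{Bx^2}{w^2}=\frac{(A+w')^2}{Bx^2}.$$
So $g$ and $\chi$ are the value and the derivative of $(A+w')^2/B$ at $\hat\pi+$. There $w'=0$, $w''=2B/A$ and $s'=\rho s/\lambda$. Hence
$$g=\frac{A^2}{B},\qquad \chi=4+\frac{2A}{B}\Big[(\mu\beta)'-\frac\rho\lambda(\mu\beta-A)\Big]-\frac{A^2\mu'}{B\mu}.$$
Now substitute $A=\Delta\alpha\,j/2$ and $B=\Delta\alpha^2\mu/4$. ■

The constant $C$ has a simple explanation. The function $w$ passes $\hat\pi$ at height $\delta\varepsilon$ with slope close to $-A$, so it joins the trapped branch near $x=\delta\varepsilon/A$. Beyond that point, $|y|\approx\mu x/j$ by (12). To reach the extreme quantities, the belief must therefore cross a barrier of height
$$\int_{\delta\varepsilon/A}\frac{\mu}{y^2}\,dx\approx\frac{j^2A}{\mu\delta\varepsilon}=\frac C\varepsilon .$$

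### 4.4 Discounted Pay-offs

From inside the trap, the gain from extreme experimentation is smaller still. The transition does leave a trace of finite order in the pay-off of a monopolist who starts outside.

**Proposition 4.1** *Consider a crossing with $r>0$ at $\varepsilon=0$, and fix a prior $\pi$.*

*(i) If $\pi>\hat\pi$, then for small $\varepsilon>0$ there is a policy that keeps beliefs above $\hat\pi$, never uses an extreme quantity, and falls short of $u^*(\pi)$ by an amount asymptotically proportional to $\varepsilon^2P$.*

*(ii) If $\pi<\hat\pi$, there are a $C^4$ function $u^\circ(\varepsilon)$ and a constant $K''>0$ such that $u^*(\pi)=u^\circ(\varepsilon)$ for small $\varepsilon\le0$, while $u^\circ(\varepsilon)-u^*(\pi)\sim K''\varepsilon^3$ as $\varepsilon\downarrow0$. In particular, $u^*(\pi)$ is not $C^3$ in $\varepsilon$.*

PROOF: (i) The policy of the trapped branch is Lipschitz, hence admissible (KR, Proposition A.1). On this branch, $u=\hat m+U/\rho$ solves $au''+\lambda u'-ru+rR=0$, so it is the pay-off of that policy by Itô's lemma. By Lemmas 3.2 and 3.4, $U(\pi)$ is a regular function of $(\zeta_R,\theta)$ with non-zero derivative in $\zeta_R$. The shortfall is therefore asymptotically proportional to $\zeta_R$, and by Proposition C.1 to $\varepsilon^2P$.

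(ii) Take $\pi_L>\pi$. By the same lemmas, $U(\pi)$ is a regular function of $(\eta_L,\theta)$ with positive derivative in $\eta_L$. Let $u^\circ$ be the value of $\hat m+U(\pi)/\rho$ at $\eta_L=\eta^\circ$, and apply Lemma 3.5 and Proposition B.1(b). ■

## 5 Conclusion

Keller and Rady's two regimes differ sharply in what the monopolist plans to do at the confounding belief. Near the threshold they differ very little in what he does on average, because the plan is almost never carried out.

State switching is essential for this conclusion. Suppose that $\Lambda=0$ and the prior $\pi_0$ lies in $]0,\hat\pi[$. By KR, Proposition 4.5, beliefs converge to the truth in the extreme regime, and to $0$ or $\hat\pi$ in the moderate one. As beliefs form a martingale, expected long-run profit then does jump, by
$$\frac{\pi_0}{\hat\pi}\big[(1-\hat\pi)m(0)+\hat\pi m(1)-\hat m\big].$$

Our results do not bound the steepness of the smooth transition, and $j$ and $\delta$ are not given in closed form. We have not treated the case $\tilde\pi=\hat\pi$. Nor have we determined the sign of $\partial\sigma^*/\partial\Lambda$ for $r>0$, so Theorem 4.3 applies to a change in $\Lambda$ alone only where this derivative is non-zero. Theorem 4.2 needs no such condition.

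## Appendix

In Appendices A to C, $\theta_0$ is moderate and its solution has a kink, so that $\Xi(\theta_0)=0$.

## A The Slope of the Index

**Proposition A.1** *At $\theta_0$, $\partial\Xi/\partial\sigma<0$ and $\partial\Xi/\partial r<0$.*

PROOF: Let $\partial$ stand for either $(\sigma/2)\,\partial/\partial\sigma$ or $\partial/\partial r$. Apply it at $\theta_0$, for fixed $\pi\ne\hat\pi$, to the trapped branch and to the left branch with $\eta_L=\eta^\circ(\theta)$. Put $W=\partial w$. Put $J=\partial s-\lambda S$ in the first case and $J=\partial s$ in the second. Then (3) gives
$$W'=J-\lambda W/a,\qquad J'=\rho W/a+F,$$
with $F=w''$ in the first case and $F=S$ in the second. In both cases $F\ge0$.

We have $W(0)=W(1)=0$ and $W(\hat\pi+)=W'(\hat\pi+)=0$, and $J$ has finite limits at these three points. Just to the left of $\hat\pi$, the kink keeps $a$ bounded away from zero, and $F$ is integrable. So $W$ and $J$ also have finite limits at $\hat\pi-$.

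By (9), the variation of $\xi$ is constant along an orbit on which $\xi=0$. Letting $\pi\uparrow\hat\pi$ and using (10), we get
$$\partial\Xi=W(\hat\pi-)/A.$$
In the same way, $\partial U$ tends to $\partial\eta^\circ$ from both sides of $\hat\pi$. Since $\lambda S=s-w'$ falls by $A$ at $\hat\pi$, this gives
$$J(\hat\pi-)=J(\hat\pi+)-\frac{\rho W(\hat\pi-)}{\lambda(\hat\pi)}-\begin{cases}A&\text{in the first case,}\\0&\text{in the second.}\end{cases}\tag{A.1}$$

Consider a component of $\{W>0\}$ on either side of $\hat\pi$. As in Lemma 3.1, $J\ge0$ at its left end, and hence $J>0$ at its right end. This is impossible if the right end is $1$ or an interior point other than $\hat\pi$, because $W$ would be increasing as it approached its zero there. So $W\le0$ on $]\hat\pi,1[$. Then $J\le W'$ just to the right of $\hat\pi$, which gives $J(\hat\pi+)\le0$.

Now suppose that $W(\hat\pi-)\ge0$. By (A.1), $J(\hat\pi-)\le0$. We claim that $W>0$ just to the left of $\hat\pi$. This is clear unless $W(\hat\pi-)=0$. In that event, $J<0$ just to the left of $\hat\pi$: in the first case by (A.1), and in the second because $J'(\hat\pi-)=\beta/T>0$. The claim then follows from $(e^IW)'=e^IJ<0$.

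Thus $\hat\pi$ is the right end of a component of $\{W>0\}$, so $J(\hat\pi-)>0$. This contradiction proves that $W(\hat\pi-)<0$. ■

## B The Passage through the Wedge

Here and in Appendix C, $\Xi=\Xi(\theta)>0$, and limits refer to $\theta\to\theta_0$. Call a function *tame* if it and its derivatives up to order $n$ are $O(\Xi^{-k})$ for some $k$. Call it *negligible* if they are $O(\Xi^k)$ for every $k$. A negligible function times a tame one is negligible.

For $\xi>0$, define
$$\Phi(\xi,\eta,\theta)=\exp\Big(-\int_\xi^{\xi_R}\frac{c(t,\eta,\theta)}{b(t,\eta,\theta)\,t^2}\,dt\Big).$$
By (9), $\zeta\Phi$ is constant along orbits of (8). Let $g>0$ and $\chi$ be the value and the $\xi$-derivative of $c/b$ at $\xi=0$. They are regular in $(\eta,\theta)$, and
$$\log\Phi=-g/\xi+\chi\log\xi+\text{a regular function}.\tag{B.1}$$

**Proposition B.1** *If $\theta$ is near $\theta_0$ and $\Xi>0$, then $\theta$ is extreme. Its solution crosses the wedge once, entering with $(\xi,\eta)=(\xi_-,\eta_L)$ and leaving with $(\xi,\eta)=(\xi_+,\eta_R)$. These four quantities are tame, and:*

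*(a) $\xi_L\sim\xi_-\sim\xi_+\sim\Xi$ and $w(\hat\pi)\sim A\Xi$;*

*(b) $\eta_L=\eta^\circ-(L+o(1))\,\Xi^3$ for a constant $L$, which is positive if $r>0$ at $\theta_0$;*

*(c) $\zeta_R$ and $\eta_R-\eta^\circ$ are negligible, and $\zeta_R/\Phi(\Xi,\eta^\circ,\theta)$ has a finite positive limit.*

PROOF: We construct a solution in four steps.

*Step 1: the faces of the wedge.* The planes $x=z_\pm w$ contain the rest points. By (10) and (11), they are graphs $\zeta=Z_\pm(\xi,\eta,\theta)$, with $Z_\pm/\xi$ regular and positive. The region to the left of the wedge is $\zeta>Z_-$, and the region to its right is $\zeta<Z_+$. An orbit of (8) with $\xi,\zeta>0$ has $w>0$, increasing $\xi$ and decreasing $\zeta$. It therefore meets each plane at most once.

*Step 2: crossing the wedge.* Take $z$ as the independent variable, and let $\omega$ denote the right-hand side of (5). Then $x=zw$ and
$$\frac{dw}{dz}=\frac{w\,\omega}{1-z\omega},\qquad\frac{dU}{dz}=\frac{rsw}{1-z\omega}.\tag{B.2}$$
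At $w=0$, the denominator is $1+Az>0$. The right-hand sides are smooth in $(w,U,\theta)$ and piecewise smooth in $z$, with a fixed break point. So the passage from $z_-$ to any $z\le z_+$ is a smooth map, up to and including $w=0$. It multiplies $w$ by $(1+Az_-)/(1+Az)+O(w)$.

In the wedge, the equation for $w'$ differs from that implied by (8) by the term $\mu w(\Gamma-Dz^2)$, while the equation for $U'$ is the same. Hence
$$\xi'=\frac{b\xi^2}{w}+\xi_w\,\mu w(\Gamma-Dz^2),\qquad\eta'=\eta_w\,\mu w(\Gamma-Dz^2).$$
To estimate $\eta_w$, write out $\dot\eta=0$:
$$w(\eta_x-A\eta_w+rs\,\eta_U)+Bx^2\eta_w=0 .$$
This shows that $\eta_w=0$ on the plane $w=0$. Setting $x=0$, dividing by $w$ and differentiating in $w$, we find $\eta_{ww}=-r\rho/(\lambda A)$ at the rest points.

Thus $\xi'=O(w)$ and $\eta'=O(w^2)$ on an interval of beliefs whose length is of order $w$. An orbit entering at $(\xi_-,\eta)$ therefore leaves at
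$$\xi_+=\xi_-+\xi_-^2\,\ell_1,\qquad\eta_+=\eta+\xi_-^3\,\ell_2,\tag{B.3}$$
with $\ell_1,\ell_2$ regular in $(\xi_-,\eta,\theta)$. Let $L$ be the value of $\ell_2$ at $(o,\theta_0)$. If $r>0$, both $\eta_{ww}$ and $\Gamma-Dz^2$ are negative, so $L>0$.

*Step 3: reaching the wedge.* Take the left branch with $\eta_L=\eta$, where $|\eta-\eta^\circ|\le\Xi^2$. It has $\xi_L=\Xi+O(\Xi^2)$, and $\zeta_L$ is close to a positive constant. It enters the wedge where
$$\log(Z_-\Phi)(\xi_-,\eta,\theta)=\log\zeta_L+\log\Phi(\xi_L,\eta,\theta).\tag{B.4}$$
By (B.1), the left-hand side has derivative $(g+o(1))/\xi_-^2$ in $\xi_-$. At $\xi_-=\xi_L$, it falls short of the right-hand side by $O(|\log\Xi|)$. Hence $\xi_-=\xi_L+O(\Xi^2|\log\Xi|)$.

The other first derivatives in (B.4) are $O(\Xi^{-2})$. Implicit differentiation therefore shows that $\xi_-$ is tame in $(\eta,\theta)$ and that $\partial\xi_-/\partial\eta$ is bounded.

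*Step 4: matching.* After leaving the wedge, the orbit reaches $\xi=\xi_R$ with
$$\zeta_R=(Z_+\Phi)(\xi_+,\eta_+,\theta),$$
which is negligible by (B.1). It joins the right family if $\eta_+=H(\zeta_R,\theta)$, that is, if
$$\eta=\eta^\circ-\xi_-^3\ell_2+[H(\zeta_R,\theta)-H(0,\theta)].$$
The right-hand side is $\eta^\circ+O(\Xi^3)$, and its derivative in $\eta$ is $O(\Xi^2)$. So there is a unique fixed point with $|\eta-\eta^\circ|\le\Xi^2$, and it is tame by implicit differentiation. By Lemma 3.1, we have found the solution for $\theta$.

At $x=0$, (10) gives $w\sim A\xi>0$, so $\theta$ is extreme. This proves everything except the limit in (c). For that, (B.4) gives
$$\frac{\zeta_R}{\Phi(\Xi,\eta^\circ)}=\zeta_L\cdot\frac{\Phi(\xi_L,\eta_L)}{\Phi(\Xi,\eta^\circ)}\cdot\frac{(Z_+\Phi)(\xi_+,\eta_R)}{(Z_-\Phi)(\xi_-,\eta_L)} .$$
The second factor tends to $1$ because $\xi_L-\Xi$ and $\eta_L-\eta^\circ$ are $O(\Xi^3)$. The third has a finite positive limit by (B.1) and (B.3), since $1/\xi_--1/\xi_+$ converges. ■

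## C The Long-Run Distribution near the Threshold

We first express the speed measure in the coordinates of Lemma 3.3. Along an orbit of (8),
$$\dot I=Bx^2/w=\dot w/w+A .$$
The divergence of the field is $-A$ in the coordinates $(x,w,s)$, and $(b\xi^2)_\xi-c$ in the coordinates $(\xi,\eta,\zeta)$. Let $\Omega=|\partial(\xi,\eta,\zeta)/\partial(x,w,s)|$, a positive regular function. Liouville's formula gives
$$\frac{d}{dt}\log\Omega=(b\xi^2)_\xi-c+A .$$
For $\xi>0$, it follows that $A$ is the time derivative of $\log[\Omega\Phi/(b\xi^2)]$. To the right of the wedge, and on the trapped branch, we may therefore normalise $I$ so that
$$e^I=\frac{w\,\Omega\,\Phi}{b\xi^2},\qquad\frac{e^I}{a}\,d\pi=\frac{Dx^2\,\Omega}{T\,b^2\xi^4}\,\Phi\,d\xi.\tag{C.1}$$

**Proposition C.1** *With this normalisation, $M_\varphi-M^\circ_\varphi$ is negligible for smooth $\varphi$. Moreover, $P\,\Xi^2/\zeta_R$ and $P_e\,\Xi/\zeta_R$ have finite positive limits.*

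PROOF: We split $M_\varphi$ into three parts.

*From $\xi=\xi_R$ to $\pi=1$.* This part is a regular function of $(\zeta_R,\theta)$ by Remark 2.1. It differs negligibly from its value at $\zeta_R=0$, which is the corresponding part of $M^\circ_\varphi$.

*From the wedge to $\xi=\xi_R$.* By (C.1), this part is
$$\int_{\xi_+}^{\xi_R}\Psi(\xi,\eta_R,\zeta_R/\Phi,\theta)\,\Phi\,d\xi,\qquad\text{where }\ \Psi(\xi,\eta,\zeta,\theta)=\varphi\Big(\pi,\hat q-\frac{2w}{\Delta\alpha\,x}\Big)\frac{Dx^2\Omega}{Tb^2\xi^4}.$$
For $0\le\zeta\le Z_+$, the ratio $x/\xi$ is bounded away from zero. So the derivatives of $\Psi$ are bounded there by powers of $1/\xi$. Replacing the third argument of $\Psi$ by $0$ changes the integral by
$$\zeta_R\int_{\xi_+}^{\xi_R}\!\int_0^1\Psi_\zeta(\xi,\eta_R,t\zeta_R/\Phi,\theta)\,dt\,d\xi .$$
The double integral is tame, because $\zeta_R/\Phi$ is bounded and has a tame logarithm. The change is therefore negligible.

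Next, extend the range of integration down to $0$, and then replace $\eta_R$ by $\eta^\circ$. These changes are negligible by (B.1) and Proposition B.1(c). What remains is the rest of $M^\circ_\varphi$.

*From $\pi=0$ to the exit from the wedge.* Let $I_+$ be the value of $I$ at the exit. By (C.1),
$$e^{I_+}=\frac{w\,\Omega}{Z_+\,b}\cdot\frac{\zeta_R}{\xi_+^2}.$$
This is negligible, and asymptotically proportional to $\zeta_R/\Xi^2$. It suffices to show that the integral of $\varphi\,e^{I-I_+}/a$ over this range is tame. Note that $I\le I_+$ here, since $\lambda>0$.

In the wedge, the integrals of $\lambda/a$ and of $\varphi e^{I-I_+}/a$ are smooth functions of $\theta$ and the entry point, by (B.2). Between $\pi_L$ and the wedge, use $\xi$ as the variable of integration. There $\zeta=\zeta_L\Phi(\xi_L)/\Phi(\xi)$ is tame, and $\xi$, $w$ and $|x|$ all exceed a constant times $\Xi$. On $[0,\pi_L]$, the integral of $\varphi e^{I-I(\pi_L)}/a$ is regular in $(\eta_L,\theta)$. So all three pieces are tame, which proves the first claim.

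For the second claim, note that $M_1\to M_1^\circ(\theta_0)>0$. The two intervals of beliefs on which extreme quantities are chosen have lengths asymptotically proportional to $\Xi$, and $I-I_+\to0$ on them. This gives the result for $P_e$.

Between $\pi_L$ and the wedge, $\xi$ and $\zeta$ are positive, so $|x|=O(\zeta)$ and $\zeta=O(w)$. Hence $|y|$ is bounded away from zero on $[0,\hat\pi]$, uniformly in $\theta$. It also converges pointwise on $[0,\hat\pi[$, so $I(\pi)-I(\hat\pi)$ converges at each $\pi\in\,]0,\hat\pi[$. Now
$$\int_0^{\hat\pi}\frac{e^{I-I(\hat\pi)}}{a}\,d\pi=\frac1{\lambda(\hat\pi)}-\int_0^{\hat\pi}e^{I-I(\hat\pi)}\Big(\frac1\lambda\Big)'d\pi\ \ge\ \frac1{\lambda(0)},$$
and the middle expression converges by dominated convergence. Since $I(\hat\pi)-I_+\to0$, this gives the result for $P$. ■

## D The Interior of the Extreme Regime

We need convexity of the adjusted value function at extreme parameters. KR report this as a numerical finding in their Section 4.5. The proof below uses the comparison functions of their Appendix F.

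**Lemma D.1** *If $\theta$ is extreme, then $w$ is convex, and $z'>0$ wherever the solution is in the wedge.*

PROOF: For $\kappa>0$ and $\pi<\tilde\pi$, let
$$S_\kappa=\kappa(\tilde\pi-\pi)^{-2-r/\Lambda},\qquad w_\kappa=\max_{\hat q+y\in Q}\{(TS_\kappa-\beta)y^2-\Delta\alpha\,xy\}.$$
Up to a constant, $TS_\kappa$ is the product of $\pi^2$, $[(1-\pi)/(\tilde\pi-\pi)]^2$ and $(\tilde\pi-\pi)^{-r/\Lambda}$. These factors are non-negative, non-decreasing and convex, so $TS_\kappa$ and $w_\kappa$ are convex. By (1), $w-w_\kappa$ has the sign of $S-S_\kappa$. Also, $w(0)=w_\kappa(0)$. Since $(\lambda S_\kappa)'=\rho S_\kappa$, the function $J=s-\lambda S_\kappa$ satisfies
$$J'=\rho(S-S_\kappa),\qquad w'=J-\lambda(S-S_\kappa).$$

Suppose that $\{S<S_\kappa\}$ has a component $]\pi_1,\pi_2[$ with $\pi_2<\tilde\pi$. On it, $w'>J>J(\pi_2)=w'(\pi_2)$. Also $w<w_\kappa$, with equality at both ends. Hence
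$$\frac{w(\pi_2)-w(\pi_1)}{\pi_2-\pi_1}>w'(\pi_2)\ge w_\kappa'(\pi_2-)\ge\frac{w_\kappa(\pi_2)-w_\kappa(\pi_1)}{\pi_2-\pi_1},$$
which is impossible because the two outer terms are equal.

As $\kappa$ is arbitrary, $E=S\,(\tilde\pi-\pi)^{2+r/\Lambda}$ is non-increasing on $]0,\tilde\pi[$. By (3),
$$dw'=-\lambda(\tilde\pi-\pi)^{-2-r/\Lambda}\,dE\ge0$$
as measures. The mirror argument applies on $]\tilde\pi,1[$, and $w'$ is continuous. So $w$ is convex.

Now $z'=(w-xw')/w^2$. The numerator is positive at $\hat\pi$, non-decreasing to its left and non-increasing to its right. So $\{z'>0\}$ is an interval around $\hat\pi$. To the left of this interval $z\le z(0)$, and to its right $z\ge z(1)$. By Assumption (ii), $z(0)<z_-$ and $z(1)>z_+$. ■

**Proposition D.1** *For smooth $\varphi$, $\langle\varphi\rangle$ is $C^n$ near every extreme $\theta_0$.*

PROOF: By Lemma D.1, the solution crosses the wedge once, and $1-z\omega=wz'>0$ there. So (B.2) continues the left family across the wedge, regularly in $(\bar U,\theta)$. The right-hand side of (3) is locally Lipschitz, and differentiable at all but one point of the solution. Hence (7) continues to hold in integrated form.

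At a belief to the right of the wedge, the left family therefore has $f>0$ and $J>0$, while the right family has $f>0$ and $J<0$. The two families thus meet transversally. By the implicit function theorem, they can be matched for all nearby $\theta$, with end values that are regular in $\theta$. By Lemma 3.1, the matched pair is the solution.

The integrals in (2) are then regular, by Remark 2.1 outside the wedge and by (B.2) inside it. ■
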